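# On the Target-kernel Alignment under Random Design: the Alignment Itself Saturates

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of the truncated kernel-based method (TKM) measures the agreement between a target and the kernel matrix by an exponent $\gamma$. Truncation improves the learning rate in the over-aligned regime $\gamma>1$. We ask which values of $\gamma$ can occur when the covariates are sampled independently. For an arbitrary bounded kernel with nonsingular kernel matrices, we prove that the over-aligned regime almost surely does not occur. No eigenvalue decay is assumed, only a symmetry of the kernel or a mild non-vanishing condition on the target. For Sobolev kernels, apart from one short range of smoothness in dimension one, we determine exactly how much population alignment passes to the kernel matrix. For the one-dimensional spline kernel of order $\alpha>3$, every nonzero over-aligned target has empirical exponent $(2\alpha+3)/(2\alpha+4)$, even if it is an eigenfunction. We also establish a floor under the alignment scores. The floor is harmless at a fixed noise level, but it makes TKM saturate when the noise is small.

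## 1 Introduction

The accuracy of a kernel method depends on how the target is spread over the eigenvectors of the kernel matrix. Let $\mu_j$ be the eigenvalues of this matrix and $\xi_j$ the coordinates of the target, called the target alignment (TA) scores (Amini et al., 2022). Wang et al. (2024) analyze a broad family of losses under the condition

$$A_n(\gamma):=\sum_{j=1}^n \xi_j^2\mu_j^{-2\gamma}\le u^2\quad\text{for every } n. \tag{1}$$

Their rate for the standard estimator stops improving at $\gamma=1$, whereas their rate for TKM keeps improving. They work conditionally on the covariates, and they regard (1) as the counterpart of the population source condition (Caponnetto & De Vito, 2007).

On a regular grid, a trigonometric polynomial satisfies (1) for a periodic spline kernel with every $\gamma$. Covariates are more often sampled, however, as they are in most experiments of Wang et al. (2024). This leads to our question: *how well can a target be aligned with a random kernel matrix?*

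Convergence of eigenvectors does not settle the question, because (1) puts its largest weights on the smallest eigenvalues, which do not track their population counterparts. We show that this part of the spectrum imposes a ceiling on $\gamma$, however smooth the target is.

### 1.1 Contributions

(i) We prove that (1) fails almost surely for every $\gamma>1$, without any assumption on the eigenvalue decay (Theorem 3.3). On a sphere or torus with the uniform distribution, this covers every nonzero target and every bounded invariant kernel whose kernel matrices are nonsingular.

(ii) For Sobolev kernels we find the exact map from the population exponent $\gamma_0$ to the empirical one (Theorem 4.4). In dimension $d\ge2$ it is $\min\{\gamma_0,1\}$. In dimension one with $\alpha>3$, alignment is lost from $\gamma_0=3/4$ onward, and the ceiling lies strictly below one.

(iii) We determine the size of the small TA scores (Theorem 4.2). This shows why the rate of TKM survives the failure of (1) at a fixed noise level. It also gives the exact, saturated risk of TKM at small noise levels (Corollary 4.3).

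### 1.2 Related Work

Koltchinskii & Giné (2000) and Rosasco et al. (2010) establish spectral convergence for kernel matrices. Braun et al. (2008) are closest to our question. They bound the TA scores from above, up to an additive error that does not allow one to sum (1). Liu et al. (2026) relate such scores to the error of kernel ridge regression.

Saturation of ridge regression is proved by Li et al. (2023). A separate saturation occurs without noise. It was found for Gaussian-type feature models by Cui et al. (2021) and Velikanov et al. (2024), and proved for kernel interpolation by Wenzel (2026). Cheng (2026) and Kim et al. (2026) give sharp risk analyses of spectral filters in linear models. These works concern prediction errors, whereas (1) is a negative spectral moment. For a fixed index, the form of our floor is predicted by classical eigenvector perturbation (Dauxois et al., 1982). Theorem 4.2 reaches indices up to $n^{1-\varepsilon}$.

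The quantity $A_n(1)/n$ is the sum of squares of the kernel quadrature weights. Karvonen et al. (2019) bound such weights through the fill and separation distances. Our proofs borrow ghost-sample symmetrization, leave-one-out identities, the duality argument of Schaback (1999), and the classical bump-function lower bound for quadrature. To our knowledge, neither the general obstruction in (i) nor the exponents in (ii) were known.

## 2 Preliminaries

**Background on RKHS.** Let $K$ be a measurable kernel on $\mathcal X$ with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Write $K_x=K(x,\cdot)$. For a distribution $\rho$ on $\mathcal X$, let $Tg=\int K_xg(x)\,d\rho(x)$. Denote the positive eigenvalues of $T$ on $L^2(\rho)$ by $\tilde\mu_j$, and the corresponding orthonormal eigenfunctions by $\phi_j$.

**Problem setup.** The covariates $x_1,x_2,\dots$ are independent with law $\rho$. For a function $v$, let $v(X)=(v(x_i))_{i\le n}$ and $\|v\|_n^2=n^{-1}\sum_iv(x_i)^2$. The matrix $\mathbf K=(K(x_i,x_j)/n)_{i,j\le n}$ has eigenvalues $\mu_1\ge\dots\ge\mu_n$ and orthonormal eigenvectors $\mathbf u_j$.

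The target $f^*\in\mathcal H_K$ does not depend on $n$, and "nonzero" means nonzero in $L^2(\rho)$. Its TA scores are $\xi_j=\mathbf u_j^\top f^*(X)/\sqrt n$. The population version of $A_n(\gamma)$ is

$$A(\gamma)=\sum_j\langle f^*,\phi_j\rangle_\rho^2\,\tilde\mu_j^{-2\gamma}.$$

Both quantities increase with $\gamma$. If $A(1)<\infty$, the *source* of the target is $h=\sum_j\tilde\mu_j^{-1}\langle f^*,\phi_j\rangle_\rho\phi_j$, so that $f^*=Th$ in $L^2(\rho)$. The *empirical source* is $\mathbf h=\mathbf K^{-1}f^*(X)$. We write "whp" for "with probability tending to one".

## 3 General Kernels

### 3.1 Technical Assumptions

**Assumption 3.1.** For every $n$, the matrix $\mathbf K$ is almost surely positive definite.

Wang et al. (2024) impose the same requirement. It excludes kernels of finite rank, for which every target is infinitely aligned.

**Assumption 3.2.** At least one of the following holds.

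(a) $\mathcal X$ is a sphere or a torus, $\rho$ is uniform, and $K$ is invariant under rotations or translations, respectively.

(b) If the source exists, then $\mathbb E|h(x_1)|^{-a}<\infty$ for some $a>0$.

Condition (a) does not restrict the target, and condition (b) does not restrict the kernel. For example, (b) holds for the leading eigenfunction of any continuous kernel with positive values on a compact space.

### 3.2 The Absence of Over-alignment

**Theorem 3.3.** *Under Assumption 3.1, there is an infinite set $\mathcal N$ of sample sizes, depending only on $K$ and $\rho$, with the following property. If $f^*$ is nonzero and Assumption 3.2 holds, then for every $\gamma>1$, $A_n(\gamma)\to\infty$ in probability along $\mathcal N$. In particular,*

$$\sup_nA_n(\gamma)=\infty\quad\text{almost surely.}$$

The proof, given in Appendix A, runs as follows. Over-alignment makes $\mathbf h$ approach $h(X)$ at a polynomial rate. This is possible only if most interpolants built from one half of the sample nearly vanish on the other half. In that case, doubling the sample nearly doubles the number of eigenvalues of $n\mathbf K$ above any fixed level. Repeating the doubling contradicts the finiteness of the trace of $T$.

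## 4 Sobolev Kernels

**Assumption 4.1.** $\mathcal X$ is the torus $[0,1)^d$, and $\rho$ has a density $p$ bounded above and away from zero. The kernel is $K(x,x')=\sum_{k\in\mathbb Z^d}\kappa_ke^{2\pi ik\cdot(x-x')}$, with $\kappa_k=\kappa_{-k}\asymp(1+|k|)^{-2s}$ for a real $s>d/2$.

Then $\mathcal H_K$ is the Sobolev space $H^s$, and $\tilde\mu_j\asymp j^{-\alpha}$ with $\alpha=2s/d$. Periodic Matérn kernels and spline kernels are examples.

### 4.1 The Floor of the TA Scores

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, $f^*$ is nonzero, and $A(\gamma_0)<\infty$ for some $\gamma_0>1$. Let $\lambda=\lambda_n\to0$ with $\lambda\ge n^{-\alpha+\varepsilon}$ for some $\varepsilon>0$. Then*

$$\sum_{\mu_j\le\lambda}\xi_j^2=O_P\Big(\lambda^{2\gamma_0}+\frac{\lambda^{2-1/\alpha}}n\Big).$$

*If also $\lambda^{2\gamma_0}=o(\lambda^{2-1/\alpha}/n)$, there are constants $c,L>0$ such that whp*

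$$\sum_{\lambda/L\le\mu_j\le L\lambda}\xi_j^2\ge c\,\frac{\lambda^{2-1/\alpha}}n .$$

Thus, on average over a band, $\xi_j^2$ does not fall below the order $\mu_j^2/n$.

To see what this means for estimation, take the squared loss and independent centered noise of variance $\sigma^2$. An estimator that multiplies the $j$th spectral coordinate of the responses by $g_j$ has conditional $\mathcal L(\mathbb P_n)$-risk

$$\mathcal R(g)=\sum_j\big\{(1-g_j)^2\xi_j^2+\sigma^2g_j^2/n\big\}.$$

The sequence $g$ is nonincreasing for TKM with any tuning, and also for ridge regression and gradient flow.

**Corollary 4.3.** *Let $f^*$ be as in Theorem 4.2, and let $n^{-\alpha+\varepsilon}\le\sigma=o(n^{-\alpha/(2\alpha(\gamma_0-1)+1)})$. Then whp every nonincreasing $g$ satisfies $\mathcal R(g)\ge c\,\sigma^{2-1/\alpha}/n$. A suitably truncated estimator attains $O_P(\sigma^{2-1/\alpha}/n)$.*

This rate does not involve $\gamma_0$. Least squares on the leading population eigenfunctions has risk $O((\sigma^2/n)^{2\alpha\gamma_0/(2\alpha\gamma_0+1)})$, which is of smaller order throughout this range of $\sigma$. So truncating the kernel matrix does not remove saturation when the noise is small.

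### 4.2 The Critical Exponent

We distinguish two cases.

- Case I: $d\ge2$, or $d=1$ and $\alpha\le2$.
- Case II: $d=1$ and $\alpha>3$.

For $\gamma_0\ge1/2$, put $\bar\gamma=\min\{\gamma_0,1\}$ and

$$\Gamma(\gamma_0)=\begin{cases}\bar\gamma&\text{in Case I},\\[2pt]\min\Big\{\bar\gamma,\ \dfrac{2\alpha\bar\gamma+3}{2\alpha+4}\Big\}&\text{in Case II}.\end{cases}$$

**Theorem 4.4.** *Suppose that Assumption 4.1 holds, in Case I or Case II.*

*(i) If $A(\gamma_0)<\infty$ and $\frac12\le\gamma<\Gamma(\gamma_0)$, then $A_n(\gamma)\to A(\gamma)$ in probability.*

*(ii) If $\gamma_0>1$, then every nonzero target with $A(\gamma_0)<\infty$ has $A_n(\gamma)\to\infty$ in probability for all $\gamma>\Gamma(\gamma_0)$.*

*(iii) If $\frac12\le\gamma_0\le1$, the conclusion of (ii) holds for some target with $A(\gamma_0)<\infty$.*

Table 1 lists the ceiling for the spline orders used by Wang et al. (2024).

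Table 1: Empirical exponent of every nonzero target with $\gamma_0>1$, for $d=1$

| $\alpha$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $\Gamma$ | $1$ | $11/12$ | $15/16$ | $19/20$ | $23/24$ |

The loss in Case II comes from the closest covariates, which are about $n^{-2}$ apart. Such a pair effectively measures a derivative. It creates an eigenvalue of order $n^{-\alpha-2}$ with a squared score of order $n^{-2\alpha-3}$. In higher dimensions, close pairs are too rare to lower the exponent.

## 5 Discussions and Conclusion

### 5.1 Comparison and Discussions

Our results do not contradict the fixed design theorems of Wang et al. (2024). They bear on those theorems in three ways.

(a) In the settings above, the hypothesis (1) with $\gamma>1$ cannot be met by conditioning on sampled covariates.

(b) At a fixed noise level, the fast rate of TKM survives. Take $\lambda=n^{-\alpha/(2\alpha\gamma_0+1)}$ and $r=\#\{j:\mu_j>\lambda\}$. Theorem 4.2 gives $\sum_{j>r}\xi_j^2=O_P(n^{-2\alpha\gamma_0/(2\alpha\gamma_0+1)})$, and (7) below gives $\sum_{j\le r}\xi_j^2\mu_j^{-2}=O_P(1)$. Their proof for TKM uses the scores only through these two sums, which are therefore the appropriate replacement for (1).

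(c) At small noise levels, the gap between population and empirical alignment changes the rate.

### 5.2 Conclusion and Future Work

Sampling limits the alignment that a kernel matrix can have with a fixed target. Three questions remain open. We do not know whether Assumption 3.2 can be dropped from Theorem 3.3. Theorem 4.4 leaves out $d=1$ with $2<\alpha\le3$, although divergence for $\gamma>1$ is proved there too. It also leaves out the endpoint $\gamma=\Gamma(\gamma_0)$.

## References

Amini, A., Baumgartner, R., & Feng, D. (2022). Target alignment in truncated kernel ridge regression. *NeurIPS*.

Arcangéli, R., López de Silanes, M. C., & Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107.

Braun, M., Buhmann, J., & Müller, K.-R. (2008). On relevant dimensions in kernel feature spaces. *JMLR* 9.

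Caponnetto, A., & De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.

Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

Cui, H., Loureiro, B., Krzakala, F., & Zdeborová, L. (2021). Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. *NeurIPS*.

Dauxois, J., Pousse, A., & Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function. *J. Multivariate Anal.* 12.

Karvonen, T., Kanagawa, M., & Särkkä, S. (2019). On the positivity and magnitudes of Bayesian quadrature weights. *Stat. Comput.* 29.

Kim, J., Fu, H., Bartlett, P., Lee, J. D., & Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Koltchinskii, V., & Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6.

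Li, Y., Zhang, H., & Lin, Q. (2023). On the saturation effect of kernel ridge regression. *ICLR*.

Liu, Y., Fokoue, E., Lange, R., & Krutz, D. (2026). On kernel eigen-alignments of KRR: reconstruction and generalization. arXiv:2605.15240.

Rosasco, L., Belkin, M., & De Vito, E. (2010). On learning with integral operators. *JMLR* 11.

Schaback, R. (1999). Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.* 68.

Velikanov, M., Panov, M., & Yarotsky, D. (2024). Generalization error of spectral algorithms. *ICLR*.

Wang, C., He, X., Wang, Y., & Wang, J. (2024). On the target-kernel alignment: a unified analysis with kernel complexity. *NeurIPS*.

Wenzel, T. (2026). Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.

## Appendix

Section A treats general kernels. Section B collects the estimates for Sobolev kernels, and Sections C and D prove the results of Section 4.

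**Notation.** We write $f=f^*$. Constants may depend on $K$, $\rho$, $f$ and fixed exponents, but not on $n$. The relation $a\lessapprox b$ means $a\le C(\log n)^Cb$. For a finite design $D$, the unnormalized Gram matrix is $G_D=(K(x,x'))_{x,x'\in D}$. Cross Gram matrices are written $G_{D'D}$.

## A Proof of Results for General Kernels

### A.1 Error Analysis

Let $\Sigma=\mathbb E[K_{x_1}\otimes K_{x_1}]$ and $\Sigma_n=n^{-1}\sum_iK_{x_i}\otimes K_{x_i}$. Then $\mathbb E\|\Sigma_n-\Sigma\|_{HS}^2\le1/n$, and $\Sigma_n\to\Sigma$ almost surely. Also $\mathbf Kv(X)=(\Sigma_nv)(X)$ for $v\in\mathcal H_K$.

The measure $m_n=\sum_j\xi_j^2\delta_{\mu_j}$ on $[0,1]$ has $k$th moment $\langle f,\Sigma_n^{k+1}f\rangle_K$. Hence, almost surely, it converges weakly to its population version. By lower semicontinuity,

$$\liminf_nA_n(\gamma)\ge A(\gamma)\quad\text{almost surely.}\tag{2}$$

Now let $1<\gamma\le2$ and $A(\gamma)<\infty$, and put $h_\lambda=(\Sigma+\lambda)^{-1}f$. Since $\lambda/(\mu+\lambda)\le(\lambda/\mu)^{\gamma-1}$,

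$$\|\mathbf h-(\Sigma_n+\lambda)^{-1}f\|_n\le\lambda^{\gamma-1}A_n(\gamma)^{1/2},\qquad\|h-h_\lambda\|_\rho\le\lambda^{\gamma-1}A(\gamma)^{1/2}.$$

The resolvent identity gives $\|(\Sigma_n+\lambda)^{-1}f-h_\lambda\|_\infty=O_P(\lambda^{-2}n^{-1/2})$. Taking $\lambda=n^{-1/6}$ yields

$$\|\mathbf h-h\|_n\le n^{-(\gamma-1)/6}\big(A_n(\gamma)^{1/2}+O_P(1)\big).\tag{3}$$

### A.2 Proof of Theorem 3.3

Let $S,S',S''$ be independent samples of size $m$, and call the points of $S'\cup S''$ *new*. Let $\mathcal U\subset\mathbb R^{3m}$ consist of the values on all $3m$ points of the functions in $\operatorname{span}\{K_x:x\in S\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$, and define

$$\vartheta=\sum_{i\text{ new}}\Pi_{ii},\qquad\theta_m=\mathbb E\vartheta/m,\qquad\mathcal N=\{2^{k+1}:\theta_{2^k}\ge k^{-6}\}.$$

**Lemma A.1.** *Under Assumption 3.1, the set $\mathcal N$ is infinite.*

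**Lemma A.2.** *Suppose that Assumptions 3.1 and 3.2 hold and that the source $h$ exists and is nonzero. For every $\varepsilon\in(0,1/10)$, whp along $\mathcal N$ we have $\|\mathbf h-h\|_n\ge n^{-2\varepsilon}$.*

*Proof of Theorem 3.3.* By monotonicity we may take $\gamma\le2$. If $A(\gamma)=\infty$, apply (2). Otherwise, combine (3) with Lemma A.2 for some $\varepsilon<(\gamma-1)/12$. Divergence in probability along the infinite set $\mathcal N$ implies almost sure unboundedness. $\square$

#### A.2.1 Proof of Lemma A.1

The space $\mathcal U$ is the graph of $\Lambda=G_{S'\cup S'',S}\,G_S^{-1}$. If $\varsigma_j$ are the singular values of $\Lambda$, then $\vartheta=\sum_j\varsigma_j^2/(1+\varsigma_j^2)$. For $\delta\in(0,1)$, at most $2\vartheta/\delta^2$ of them exceed $\delta$. Hence

$$\|G_{S'S}\,a\|\le\delta\|G_Sa\|$$

for all $a$ in a subspace of codimension at most $2\vartheta/\delta^2$.

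Intersect this subspace with the span of the eigenvectors of $G_S$ whose eigenvalues are at least $t$. Make the same construction with $S$ and $S'$ exchanged. For $a$ and $a'$ in the two resulting spaces,

$$\|G_{S\cup S'}(a,a')\|\ge(1-\delta)\|(G_Sa,G_{S'}a')\|\ge(1-\delta)t\|(a,a')\|.$$

Let $F_m(t)$ be the expected fraction of eigenvalues of $G_S$ that are at least $t$. The min-max principle gives

$$F_{2m}((1-\delta)t)\ge F_m(t)-2\theta_m/\delta^2 .$$

Suppose that $\theta_{2^k}<k^{-6}$ for all $k\ge k_0$. Enlarge $k_0$ so that $\sum_{k\ge k_0}k^{-2}\le1/8$. By Assumption 3.1, some $t>0$ has $F_{2^{k_0}}(t)\ge3/4$. Iterating with $\delta=k^{-2}$ shows that $F_{2^k}(t/2)\ge1/2$ for all $k\ge k_0$.

On the other hand, projecting each $K_x$ onto the top $J$ eigenvectors of $\Sigma$ splits $G_S$ into two parts. One has rank at most $J$, and the other is positive semidefinite with expected trace $m\sum_{j>J}\tilde\mu_j$. Therefore

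$$F_m(t/2)\le\frac Jm+\frac2t\sum_{j>J}\tilde\mu_j .$$

Letting $m\to\infty$ and then $J\to\infty$ gives a contradiction. $\square$

#### A.2.2 Proof of Lemma A.2

Let $n=2m\in\mathcal N$, and let $\mathbf h'$ and $\mathbf h''$ be the empirical sources for $S\cup S'$ and $S\cup S''$. For $v\in\operatorname{span}\{K_x:x\in S\}$, both satisfy $n^{-1}\sum_i\mathbf h_iv(x_i)=\langle v,f\rangle_K$ on their own samples. After padding with zeros, $\mathbf h'-\mathbf h''$ is therefore orthogonal to $\mathcal U$.

Let $b_j\in\mathbb R^{3m}$ have entry $h(x_j')$ at $x_j'\in S'$, entry $-h(x_j'')$ at $x_j''\in S''$, and zeros elsewhere. Put $b=\sum_jb_j$. Then

$$\|\Pi b\|\le\sqrt n\,\big(\|\mathbf h'-h\|_n+\|\mathbf h''-h\|_n\big),\tag{4}$$

where each norm is taken on the corresponding sample.

Call a new point *good* if $n^{-\varepsilon}\le|h|\le n^\varepsilon$ there. Let $J$ be the set of $j$ for which $x_j'$ and $x_j''$ are both good, and let $\Xi=\sum_{j\in J}\|\Pi b_j\|^2$.

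**Bounding $\mathbb E\Xi$.** Put $\vartheta_g=\sum_{i\text{ good}}\Pi_{ii}$.

- Under Assumption 3.2(a), the conditional mean of $\Pi_{ii}$ given the $i$th point is constant. Hence $\mathbb E\vartheta_g=\mathbb P(\text{good})\,m\theta_m$.
- Under Assumption 3.2(b), a point fails to be good with polynomially small probability. Since $\Pi_{ii}\le1$, we have $\mathbb E\vartheta_g\ge m\theta_m-2m\,\mathbb P(\text{not good})$.

In both cases $\mathbb E\vartheta_g\gtrsim n/\log^6n$. Moreover, the number $g$ of good points is at least $cm$ outside an event of exponentially small probability.

Condition on $S$ and on the unordered set of new points. Their pairing is then uniform. Let $a_i$ be the $i$th column of $\Pi$ multiplied by the value of $h$ at the $i$th point. The conditional mean of $\Xi$ equals

$$\frac1{2m-1}\Big(g\sum_{i\text{ good}}\|a_i\|^2-\Big\|\sum_{i\text{ good}}a_i\Big\|^2\Big)\ge\frac g{2m-1}\big(n^{-2\varepsilon}\vartheta_g-n^{2\varepsilon}\big).$$

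Thus $\mathbb E\Xi\ge2n^{1-3\varepsilon}$ for large $n$.

**Concentration of $\Xi$.** Fix one of the $3m$ points. Remove its kernel section from the generators of $\mathcal U$ if it is among them, and add its coordinate vector. The resulting space does not depend on that point. Both this space and $\mathcal U$ have codimension at most one in the sum of $\mathcal U$ and that coordinate axis. Replacing the point therefore changes $\Pi$ by at most $4$ in trace norm.

We have $\Xi=\operatorname{tr}(\Pi\sum_{j\in J}b_jb_j^\top)$, and these $b_j$ are orthogonal with $\|b_j\|^2\le2n^{2\varepsilon}$. So the replacement changes $\Xi$ by $O(n^{2\varepsilon})$. The Efron–Stein inequality gives $\operatorname{Var}\Xi\lesssim n^{1+4\varepsilon}$, and hence $\Xi\ge n^{1-3\varepsilon}$ whp.

**Random signs.** Now condition on $S$ and on the unordered pairs. Then $\|\Pi b\|$ has the law of $\|\sum_j\zeta_j\Pi b_j\|$, with independent uniform signs $\zeta_j$. Let $Z=\sum_{j\in J}\zeta_j\Pi b_j$, and let $Z'$ be an independent copy. The variable $\|Z-Z'\|^2$ has mean $2\Xi$ and variance at most

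$$C\sum_{j,k\in J}\langle\Pi b_j,\Pi b_k\rangle^2\lesssim n^{2\varepsilon}\Xi .$$

For every fixed vector $y$, it follows that

$$\mathbb P\big(\|y+Z\|\le\sqrt\Xi/2\big)^2\le\mathbb P\big(\|Z-Z'\|^2\le\Xi\big)\lesssim n^{2\varepsilon}/\Xi .$$

Taking for $y$ the contribution of the indices outside $J$, we get $\|\Pi b\|^2\ge n^{1-3\varepsilon}/4$ whp.

By (4), the probability that both errors are below $n^{-2\varepsilon}$ tends to zero. The two errors are independent and identically distributed given $S$. By Jensen's inequality, that probability is at least the square of the probability for one error. $\square$

## B Error Analysis for Sobolev Kernels

**Regular designs.** Partition the torus into equal cubes $B$ of side $\ell\asymp(\log^2n/n)^{1/d}$, so that $\ell^{2s}\lessapprox n^{-\alpha}$. The rescaled Sobolev embedding and the sampling inequality (Arcangéli et al., 2007) state that, for $v\in H^s$ and small $\ell$,

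$$\ell^d\sum_B\sup_Bv^2\lesssim\|v\|_2^2+\ell^{2s}\|v\|_K^2\lesssim\ell^d\sum_B\inf_Bv^2+\ell^{2s}\|v\|_K^2 .$$

Call a design *regular* if every cube holds between $cn\ell^d$ and $Cn\ell^d$ of its points. By Chernoff's bound, whp the sample is regular and stays so after any $\log n$ points are deleted. For a regular design $D$ and $\lambda\ge\ell^{2s}$,

$$\frac1n\sum_{x\in D}v(x)^2+\lambda\|v\|_K^2\asymp\|v\|_2^2+\lambda\|v\|_K^2 .\tag{5}$$

The operator $T$ is an isomorphism from $L^2$ onto $H^{2s}$. By interpolation, $T^\gamma L^2=H^{2s\gamma}$ for $0\le\gamma\le1$.

**Residuals.** For $\tau=n\lambda\ge0$, define the weights $w=(G_D+\tau)^{-1}f(D)$ and the residual $e=f-\sum_{x\in D}w_xK_x$. The residual attains the maximum in

$$Q_\tau(D)=\max_v\Big\{2\langle f,v\rangle_K-\|v\|_K^2-\frac1\tau\sum_{x\in D}v(x)^2\Big\}=\|f\|_K^2-f(D)^\top(G_D+\tau)^{-1}f(D).\tag{6}$$

For $\tau=0$, the maximum is taken over functions vanishing on $D$. We have $e(x)=\tau w_x$ on $D$, and

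$$Q_\tau=\langle f,e\rangle_K=\|e\|_K^2+\tau\|w\|^2.$$

Suppose that $D$ is regular and $A(\gamma_0)<\infty$. By (5), $\|e\|_2^2\lesssim(\lambda+\ell^{2s})Q_\tau$. Hölder's inequality in the eigenbasis of $T$ gives $\langle f,e\rangle_K\lesssim\|e\|_2^{2\bar\gamma-1}\|e\|_K^{2-2\bar\gamma}$. Therefore

$$\|e\|_2^2\lesssim(\lambda+\ell^{2s})Q_\tau,\qquad n\lambda\|w\|^2\le Q_\tau\lesssim(\lambda+\ell^{2s})^{2\bar\gamma-1}.\tag{7}$$

For the full sample, $n\|w\|^2=\sum_j\xi_j^2/(\mu_j+\lambda)^2$.

**Conditional variances.** Define

$$V_D(x)=\sup\{v(x)^2:\|v\|_K\le1,\ v|_D=0\}.$$

This is the squared distance from $K_x$ to $\operatorname{span}\{K_y:y\in D\}$. Let $b=n^{-1/d}$ and $\beta=\min\{2,2s-d\}$. For a small constant $c_0\le1$,

$$V_D(x)\gtrsim n^{1-\alpha}\Psi_D(x)^\beta,\qquad\Psi_D(x)=\prod_{y\in D,\ |y-x|\le b}\frac{c_0|y-x|}b .\tag{8}$$

To prove this, rescale the ball of radius $b$ around $x$ to the unit ball. Take a smooth bump $\chi_0$ supported inside it, with $\chi_0(0)=1$. For a rescaled design point $y$, the functions $\chi_0(z)(1-z\cdot y/|y|^2)$ and $\chi_0(z/|y|)$ both equal $1$ at $0$ and vanish at $y$. One of them has squared $H^s$ norm $O(|y|^{-\beta})$. Multiply $\chi_0$ by one such factor for each $y$. Since $H^s$ is an algebra, rescaling back gives (8).

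For the full sample $D$, write $V_i$ and $\Psi_i$ for these quantities at $x_i$ with design $D\setminus\{x_i\}$. Integrating out the other points gives

$$\mathbb E\Psi_i^{-a}\le(1+C_a/n)^n\lesssim1\qquad(0\le a<d).\tag{9}$$

**Derivatives in Case II.** Fix $0<\nu<\min\{1,s-3/2\}$. Stretch the circle to length $n$, and let $I_j$ be the interval of radius $2n\ell$ around $nx_j$. Suppose that $D$ is regular and $v|_D=0$. The rescaled embedding $H^s\subset C^{1,\nu}$ and (5) give

$$\sum_j\|v(\cdot/n)\|_{C^{1,\nu}(I_j)}^2\lessapprox n^{1-\alpha}\|v\|_K^2 .\tag{10}$$

The intervals $I_j$ cover the circle, so in particular

$$V_D(x)\lessapprox n^{3-\alpha}\operatorname{dist}(x,D)^2 .\tag{11}$$

## C Proof of Results for the Floor

### C.1 Proof of Theorem 4.2

Put $N=\lambda^{-1/\alpha}$, so that $N\to\infty$ and $N\le n$. Let $k_\lambda(x,y)=\langle K_x,(\Sigma+\lambda)^{-1}K_y\rangle_K$. Then

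$$k_\lambda(x,x)=\sup_v\frac{v(x)^2}{\|v\|_\rho^2+\lambda\|v\|_K^2}\asymp\sum_k\frac{\kappa_k}{\kappa_k+\lambda}\asymp N,\qquad\iint k_\lambda^2\,d\rho\,d\rho\lesssim N .$$

For $g\in L^2$, let $Z_g=n^{-1}\sum_ig(x_i)K_{x_i}-Tg$. Then

$$(Tg)(X)=\mathbf Kg(X)-Z_g(X).\tag{12}$$

Let $\omega_g$ be the spectral measure of $Z_g\in\mathcal H_K$ for $\Sigma_n$, and let $W_g(\lambda)=\int(\mu+\lambda)^{-1}d\omega_g$. The component of $Z_g(X)$ on the eigenvalues in a set $E$ has squared $\|\cdot\|_n$-norm $\int_E\mu\,d\omega_g$. By (5), whp

$$W_g(\lambda)\asymp\langle Z_g,(\Sigma+\lambda)^{-1}Z_g\rangle_K=\frac1{n^2}\Big\|\sum_iz_i\Big\|_K^2,\tag{13}$$

where $z_i$ is the centered version of $g(x_i)(\Sigma+\lambda)^{-1/2}K_{x_i}$. The right side has mean $O(\|g\|_\rho^2N/n)$.

**Upper bound.** Let $t_\lambda(g)$ be the $\|\cdot\|_n$-norm of the component of $g(X)$ on the eigenvalues at most $\lambda$. Since $\int_{[0,\lambda]}\mu\,d\omega_g\le2\lambda^2W_g(\lambda)$, (12) gives

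$$t_\lambda(Tg)\le\lambda t_\lambda(g)+O_P\big(\lambda\|g\|_\rho\sqrt{N/n}\big).\tag{14}$$

For $0\le q\le1$, split $T^qg$ at the population eigenvalue $\lambda$. This gives $T^qg=Tg_1+g_2$, with $\|g_1\|_\rho\lesssim\lambda^{q-1}$ and $\|g_2\|_\rho\lesssim\lambda^q$. By (14) and Markov's inequality, $t_\lambda(T^qg)=O_P(\lambda^q)$. Induction with (14) now gives

$$t_\lambda(T^qg)=O_P\big(\lambda^q+\lambda\sqrt{N/n}\big)\quad\text{for every }q\ge0 .\tag{15}$$

The choice $q=\gamma_0$ proves the upper bound.

**Lower bound.** Take $g=h$ in (13). The vector subtracted in centering has norm at most $\|h\|_\rho$. By the law of large numbers, $n^{-1}\sum_i\|z_i\|_K^2\asymp N$ whp.

The off-diagonal part $n^{-1}\sum_{i\ne j}\langle z_i,z_j\rangle_K$ has mean zero and variance at most

$$2\,\mathbb E\big[h(x_1)^2h(x_2)^2k_\lambda(x_1,x_2)^2\big].$$

This is $o(N^2)$, because $k_\lambda/N$ is bounded and tends to zero in measure. Hence $W_h(\lambda)\asymp\lambda^{-1/\alpha}/n$ whp. For fixed $L$, the same holds at $\lambda/L$ and $L\lambda$, with constants independent of $L$.

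The ranges $\mu<\lambda/L$ and $\mu>L\lambda$ contribute to $W_h(\lambda)$ at most

$$\frac2LW_h(\lambda/L)+2W_h(L\lambda)\lesssim\big(L^{1/\alpha-1}+L^{-1/\alpha}\big)W_h(\lambda).$$

For large $L$, the band $[\lambda/L,L\lambda]$ thus contributes at least half. The component of $Z_h(X)$ on this band then has norm at least $c\lambda\sqrt{N/n}$.

By (15) with $q=\gamma_0-1$, the component of $\mathbf Kh(X)$ on the band has norm at most

$$L\lambda\,t_{L\lambda}(h)=O_P\big(\lambda^{\gamma_0}+\lambda^2\sqrt{N/n}\big).$$

This is of smaller order, so (12) completes the proof. $\square$

### C.2 Proof of Corollary 4.3

Both parts of Theorem 4.2 apply with $\lambda=\sigma$. By (5) and the min-max principle, whp the numbers of eigenvalues above $\sigma$ and above $L\sigma$ are both of order $\sigma^{-1/\alpha}$.

If $g_j\ge1/2$ whenever $\mu_j>L\sigma$, the variance term gives the lower bound. Otherwise $g_j<1/2$ on the whole band $[\sigma/L,L\sigma]$, and the bias term gives it. For the upper bound, take $g_j=\mathbf 1\{\mu_j>\sigma\}$. $\square$

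## D Proof of Theorem 4.4

### D.1 Proof of Part (i)

Since $\gamma<1$, there is a constant $c_\gamma$ such that

$$A_n(\gamma)=c_\gamma\int_0^\infty\lambda^{1-2\gamma}\,n\|w\|^2\,d\lambda,$$

where $w$ is the weight vector of the full sample $D$ at $\tau=n\lambda$. The integral over $\lambda\ge\lambda_0$ converges to its population version, by the weak convergence of $m_n$. By (7), the integral over $[n^{-\alpha},\lambda_0]$ is whp at most $C\lambda_0^{2(\bar\gamma-\gamma)}+o(1)$. It remains to show that the integral over $\lambda<n^{-\alpha}$ tends to zero in probability.

**Removing a cluster.** Let $C_i$ consist of the sample points within distance $b$ of $x_i$, including $x_i$. Block inversion in (6) gives

$$Q_\tau(D\setminus\{x_1\})-Q_\tau(D)=\frac{w_1^2}{[(G_D+\tau)^{-1}]_{11}}\ge w_1^2(V_1+\tau).$$

Let $e$ be the residual for $D\setminus C_1$. Let $\chi_b$ be a smooth cutoff at scale $b$ that equals $1$ on the ball of radius $b$, and put $\chi=\chi_b(\cdot-x_1)$. The function $(1-\chi)e$ vanishes on $C_1$. We use it in (6) for $D$, and note that $Q_\tau(D\setminus\{x_1\})\le Q_\tau(D\setminus C_1)$. This gives

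$$w_1^2(V_1+\tau)\le\|\chi e\|_K^2+\frac1\tau\sum_{x\in D\setminus C_1}(\chi e)(x)^2 .\tag{16}$$

For a fixed function $e$, Parseval's identity yields

$$\int\|\chi_b(\cdot-z)e\|_K^2\,dz\asymp\sum_{k,l}|\hat\chi_b(l)|^2|\hat e(k)|^2(1+|k+l|)^{2s}\lesssim\frac1n\big(\|e\|_K^2+n^\alpha\|e\|_2^2\big).$$

Now sum (16) over the possible index sets $J$ of $C_1\setminus\{x_1\}$. For each $J$, drop the requirement that the remaining points avoid the ball, which can only increase the expectation. The residual $e$ is then independent of $x_1$ and of the points indexed by $J$.

Let $a<d$. Integrating the points indexed by $J$ over the ball, against $\Psi_1^{-a}$, gives a factor at most $(C_a/n)^{|J|}$. If the remaining design is regular, integrating over $x_1$ and using (7) gives a factor $\lessapprox n^{-1-\alpha(2\bar\gamma-1)}$. Since $\sum_J(C_a/n)^{|J|}\lesssim1$, we obtain, uniformly in $\lambda<n^{-\alpha}$,

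$$\mathbb E\big[w_1^2(V_1+\tau)\Psi_1^{-a};\ D\setminus C_1\text{ regular}\big]\lessapprox n^{-1-\alpha(2\bar\gamma-1)} .\tag{17}$$

**Integrating over $\lambda$.** Let $\mathcal G$ be the event that every $D\setminus C_i$ is regular and $\min_i\Psi_i\ge n^{-1/d-\varepsilon}$. It holds whp, by (9) and because whp $\max_i|C_i|\le\log n$.

Fix $t\in(2\gamma-1,1)$. By (8),

$$(V_1+\tau)^{-1}\lesssim n^{\alpha t-1}\lambda^{t-1}\Psi_1^{-\beta t}.$$

Apply (17) with $a=\min\{\beta t,d-\varepsilon\}$, and bound any remaining power of $\Psi_1$ using $\mathcal G$. By exchangeability,

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_0^{n^{-\alpha}}\lambda^{1-2\gamma}n\|w\|^2d\lambda\Big]\lessapprox n^{-2\alpha(\bar\gamma-\gamma)+(\beta t/d-1)_++O(\varepsilon)} .$$

In Case I we have $\beta\le d$, so the exponent is negative for small $\varepsilon$. In Case II we have $\beta=2$. As $t\downarrow2\gamma-1$ and $\varepsilon\downarrow0$, the exponent tends to $-2\alpha(\bar\gamma-\gamma)+(4\gamma-3)_+$. This is negative exactly when $\gamma<\Gamma(\gamma_0)$. $\square$

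### D.2 Proof of Part (ii)

First let $\gamma>1$. If $A(\gamma)=\infty$, apply (2). Otherwise apply Theorem 4.2 with exponent $\gamma$ and $\lambda=n^{-\alpha+\varepsilon}$, for small $\varepsilon$. It gives $A_n(\gamma)\ge n^{2\alpha(\gamma-1)-O(\varepsilon)}$ whp. This argument holds for every nonzero target and every $\alpha>1$, and it settles Case I.

For Case II we need two lemmas. The first says that the interpolation residual crosses zero with a substantial slope at many design points. The second says that a few very close pairs can be added to a sample without noticeably changing its law.

**Lemma D.1.** *In Case II, let $f$ be nonzero with $A(\gamma_0)<\infty$ for some $\gamma_0>1$. Let $e$ be the residual of the sample at $\tau=0$. For every $\varepsilon>0$, whp at least $n^{1-\varepsilon}$ indices $j$ satisfy*

$$|e(x_j+t)|\ge n^{1-\alpha-\varepsilon}|t|\quad\text{for all }|t|\le n^{-3/2}.$$

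**Lemma D.2.** *Take a sample of size $N$ on the circle and choose one of its points uniformly as a parent. Add a child at a displacement uniform on $[\delta,2\delta]$, and permute the points randomly. The result is within total variation distance $O(N^{-1/2}+(N^2\delta)^{-1/2})$ of a sample of size $N+1$.*

*Proof of Part (ii) in Case II.* Let $\Gamma(\gamma_0)<\gamma\le1$ and let $\varepsilon$ be small. Put $\delta=n^{-2+8\varepsilon}$ and $m=\lceil n^{2\varepsilon}\rceil$. Start from a sample $D'$ of size $n-m$, and add $m$ children successively to obtain $D$. By Lemma D.2, the law of $D$ is within $O(n^{-2\varepsilon})$ of that of a sample of size $n$. It therefore suffices to bound $A_n(\gamma)$ for $D$.

Whp all parents belong to $D'$, and at least one satisfies the conclusion of Lemma D.1 for the residual $e$ of $D'$. By (11), every child $y$ has $V_{D'}(y)\le\bar V:=\delta^2n^{3-\alpha+\varepsilon}$. Also

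$$M:=\max_{y\text{ child}}e(y)^2\gtrsim\delta^2n^{2-2\alpha-2\varepsilon}.$$

Adding the maximizing child alone to $D'$ lowers $Q_0$ by $e(y)^2/V_{D'}(y)$. Hence $Q_0(D)\le Q_0(D')-M/\bar V$. Using $v=e$ in (6) gives $Q_\tau(D)\ge Q_0(D')-mM/\tau$.

Choose $\tau=2m\bar V$, so that $\lambda=\tau/n\lesssim n^{-\alpha-2+19\varepsilon}$. Then

$$n^{-\alpha-1-3\varepsilon}\lesssim\frac M{2\bar V}\le Q_\tau(D)-Q_0(D)=\sum_j\frac{\lambda\,\xi_j^2}{\mu_j(\mu_j+\lambda)}\le\lambda^{2\gamma-1}A_n(\gamma).$$

Thus $A_n(\gamma)\gtrsim n^{(2\alpha+4)\gamma-(2\alpha+3)-22\varepsilon}$ whp. This diverges for small $\varepsilon$. $\square$

#### D.2.1 Proof of Lemma D.1

We work on the event that the sample $D$ is regular. Put $R=n^\alpha e$.

**The residual is large away from small sets.** Divide the circle into $qn$ equal intervals, for a large fixed integer $q$. Place in each a copy $\chi_I$ of a smooth bump with values in $[0,1]$ and mean $1/2$. Approximating $hp$ by continuous functions shows that

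$$\sum_I\Big|\int h\chi_I\,d\rho\Big|\to\frac12\int|h|\,d\rho .$$

The intervals that meet $D$ have total length $O(1/q)$, so they contribute $O(q^{-1/2})$. A signed sum $v$ of the other bumps therefore satisfies $v|_D=0$, $\|v\|_K\lesssim n^s$ and $\langle f,v\rangle_K=\int hv\,d\rho\gtrsim1$. By (6), $Q_0\gtrsim n^{-\alpha}$, which means $\int hR\,d\rho\gtrsim1$.

By (7), $\|R\|_2\lessapprox1$. Since $\gamma_0>1$, the source lies in a Sobolev space of positive order, and hence in $L^{2+c}$ for some $c>0$. Hölder's inequality now gives

$$\int_{E^c}R^2\gtrsim1\quad\text{whenever }|E|\le n^{-c'}\text{ for a fixed }c'>0 .\tag{18}$$

**Local coordinates.** From here on, stretch the circle to length $n$. Put $H=(n^{\alpha-1}V_D)^{1/2}$ and $\varphi=R/H$. Let $M_j$ be the $C^{1,\nu}$ norm of $R$ on $I_j$. By (7) and (10),

$$\frac1n\sum_jM_j^2\lessapprox1,\qquad H+|H'|\lessapprox1\quad\text{off }D.$$

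Let $x$ lie in the Voronoi cell of $x_j$. Every other design point $y$ satisfies $|y-x|\ge|y-x_j|/2$. So (8) gives

$$H(x)\gtrsim\min\{|x-x_j|,1\}\,\tilde\Psi_j,$$

where $\tilde\Psi_j$ is $\Psi_j$ with $b$ replaced by $2b$. The bound (9) also holds for $\tilde\Psi_j$.

Let $K^D$ be the reproducing kernel of $\{v:v|_D=0\}$, so that $K^D(x,x)=V_D(x)$. Adding $x$ to the design changes $R$ into

$$R_x=R-R(x)\,K^D(\cdot,x)/V_D(x).$$

Consequently, the slope of the new residual at the new point is

$$Z(x):=R_x'(x)=R'(x)-\varphi(x)H'(x)=H(x)\varphi'(x).\tag{19}$$

Define $Y(D)^2=n^{-1}\sum_{y\in D}\min\{1,R'(y)^2\}$. Define $Y(D\cup\{x\})$ in the same way from $R_x$, keeping the same $n$. The function $R_x-R$ vanishes on $D$ and has squared RKHS norm $n^{\alpha-1}\varphi(x)^2$. By (10),

$$Y(D\cup\{x\})-Y(D)\lessapprox n^{-1/2}(1+|\varphi(x)|).\tag{20}$$

**Small slopes at old points force large slopes at new points.** Put $\omega=n^{-\eta}$ for a small $\eta>0$, and put $t_0=\omega^{3/\nu}$ and $k=10+12/\nu$. Call the cell of $x_j$ *good* if

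$$M_j\le\omega^{-1},\qquad\tilde\Psi_j\ge\omega,\qquad|R'(x_j)|\le\omega^2 .$$

By (9), whp the second condition fails for at most a fraction $\omega^{1/4}$ of the cells. Let $\mathcal E$ be the event that this holds, that $D$ is regular, and that $Y(D)\le\omega^k$. We show that $\mathbb P(\mathcal E)\to0$.

On $\mathcal E$, only a polynomially small fraction of the cells is not good, and every cell has length $\lessapprox1$. On good cells $|R|\le\omega^{-1}$. By (18), at least $n\omega^3$ good cells therefore contain a point $x^\circ$ with $|R(x^\circ)|\ge c$.

In such a cell, Taylor's formula gives $|R(x_j+t)|\le2\omega^2|t|$ for $|t|\le t_0$. Hence $|x^\circ-x_j|>t_0$. Let $J_j$ be the segment from $x_j$ to $x^\circ$ with its initial part of length $t_0$ removed. At the start of $J_j$ we have $|\varphi|\lesssim\omega$, while at its end $|\varphi|\gtrapprox1$. Along $J_j$,

$$H\gtrsim t_0\omega,\qquad|\varphi|+|Z|\lessapprox t_0^{-1}\omega^{-2}.$$

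By (19), $\int_{J_j}|Z|\gtrapprox t_0\omega$. The Cauchy–Schwarz inequality and the bound on $|Z|$ then give $\int_{J_j}\min\{1,Z^2\}\gtrapprox t_0^4\omega^6$.

For small $\eta$, (20) shows that $Y(D\cup\{x\})\le2\omega^k$ for all $x\in J_j$. Summing over the cells and drawing a fresh point $x$ from $\rho$, we obtain for large $n$

$$\omega^k\,\mathbb P(\mathcal E)\le\mathbb E\big[\min\{1,Z(x)^2\};\ Y(D\cup\{x\})\le2\omega^k\big]\le4\omega^{2k}.$$

The last inequality follows from the exchangeability of the $n+1$ points and the definition of $Y$. Thus $\mathbb P(\mathcal E)\le4\omega^k$, and $Y(D)>\omega^k$ whp.

**Conclusion.** Whp at least $n\omega^{2k}/2$ indices have $R'(x_j)^2\ge\omega^{2k}/2$. All but $\lessapprox n\omega^{4k}$ of them also have $M_j\le\omega^{-2k}$. For these indices and small $\eta$, Taylor's formula gives $|R(x_j+t)|\ge\omega^k|t|/2$ whenever $|t|\le n^{-1/2}$. Take $2k\eta<\varepsilon$ and return to the unit circle. $\square$

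#### D.2.2 Proof of Lemma D.2

Let $q$ be the uniform density on $[\delta,2\delta]$. The likelihood ratio with respect to a sample of size $N+1$ is

$$\frac1{N(N+1)}\sum_{i\ne j}\frac{q(x_i-x_j)}{p(x_i)} .$$

This is a U-statistic with mean one. Its kernel has bounded conditional means and second moment $O(1/\delta)$. Its variance is therefore $O(1/N+1/(N^2\delta))$, and the Cauchy–Schwarz inequality gives the claim. $\square$

### D.3 Proof of Part (iii)

For $\gamma_0=1$, take any target from Part (ii). For $\gamma_0<1$, draw $f$ independently of the design. Give it independent centered Gaussian coefficients in the real Fourier basis, with standard deviations

$$(1+|k|)^{-2s\gamma_0-d/2}/\log(2+|k|).$$

Almost surely $f$ belongs to $H^{2s\gamma_0}$ and to no smoother Sobolev space. Thus $A(\gamma_0)<\infty$, and (2) gives divergence for all $\gamma>\gamma_0$. It remains to treat $\gamma>(2\alpha\gamma_0+3)/(2\alpha+4)$ in Case II.

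Fix a small $\varepsilon>0$ and an integer $J\ge4/\varepsilon$. We show that whp the design has two properties.

**Small eigenvalues.** By the birthday bound, whp there are $J$ disjoint pairs at distance at most $n^{-2+\varepsilon}$. Select one point of each pair. By (11), the Schur complement of $G_D$ on the selected points has trace $\lessapprox n^{-\alpha-1+2\varepsilon}$. Its inverse is a principal submatrix of $G_D^{-1}$. By interlacing, the $J$ smallest eigenvalues of $\mathbf K$ are at most $n^{-\alpha-2+3\varepsilon}$.

**Variance of the scores.** The covariance kernel of $f$ dominates a Sobolev kernel of order $\alpha'=2\alpha\gamma_0+1+\varepsilon$. Let $G'$ be the Gram matrix of that kernel. The diagonal entries of $(G')^{-1}$ are its inverse conditional variances. Hence (8) and (9) give, whp,

$$\operatorname{tr}(G')^{-1}\lesssim n^{\alpha'-1}\sum_i\Psi_i^{-2}\le n^{\alpha'+1+\varepsilon}.$$

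Here we used $(\sum_i\Psi_i^{-2})^{a/2}\le\sum_i\Psi_i^{-a}$ with $a<1$ close to $1$. Given the design, $\xi$ is therefore Gaussian with covariance at least $cn^{-2\alpha\gamma_0-3-2\varepsilon}I$.

For a design with both properties, the last $J$ squared scores sum to at least $n^{-2\alpha\gamma_0-3-3\varepsilon}$, except with conditional probability $O(n^{-\varepsilon J/2})=O(n^{-2})$. Outside this exception,

$$A_n(\gamma)\ge n^{(2\alpha+4)\gamma-(2\alpha\gamma_0+3)-O(\varepsilon)} .$$

The exceptional probabilities are summable in $n$. By Fubini's theorem, for almost every $f$ this bound holds whp over the design, for all small rational $\varepsilon$. Any such $f$ proves the claim. $\square$
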